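\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Average-Case Averages in One Draw:\\Private Mean Estimation without Smooth Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke (2019) showed that the mean of a symmetric subgaussian distribution can be estimated under concentrated differential privacy with mean squared error $\sigma^2/n$ plus a lower order term, given only a very loose range for the mean. They also gave a bound for all distributions of finite variance.

We give a short, self-contained proof of both theorems. The estimator is a single draw from the exponential mechanism, scored by the average of the truncated residuals. Its privacy is immediate, and its accuracy follows from three elementary observations about one monotone function. The conclusions are also stronger: the privacy is pure, symmetry is not needed, and the subgaussian error bound does not depend on the range.
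\end{abstract}

\section{Introduction}

Suppose that $n$ individuals hold independent samples from a distribution $\D$ on $\R$ whose mean $\mu$ is known to lie in an interval $[a,b]$. We would like to publish a differentially private estimate of $\mu$ that is nearly as accurate as the sample mean. The interval may be far wider than the spread of the data, so noise proportional to $b-a$ is too costly.

Existing solutions first work out how much noise the data calls for, or where the data lies. Bun and Steinke \cite{BS19} take the former route, through the smooth sensitivity \cite{NRS07} of the trimmed mean. Two-stage estimators \cite{Smi11,KV18,LSA21} take the latter: one private algorithm finds a short interval, and a second releases the mean of the data truncated to it.

We show that neither preparation is needed. The sample mean is the point $\theta$ at which the residuals $\theta-x_i$ average to zero. If we truncate the \emph{residuals}, their average has small global sensitivity at every $\theta$, wherever the data lies. So we can sample directly a point where this average is near zero. On typical data, no residual is truncated when $\theta$ is near the sample mean, and there the output density is exactly proportional to that of the sample mean plus Laplace noise.

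\subsection{Background}

Datasets $x,x'\in\R^n$ are \emph{neighbours} if they differ in at most one entry.

\begin{defn}[Pure and Concentrated Differential Privacy \cite{DMNS06,DR16,BS16}]
A randomized algorithm $M$ is $\eps$-DP if $\PP[M(x)\in S]\le e^\eps\,\PP[M(x')\in S]$ for all neighbours $x,x'$ and events $S$. It is $\frac12\eps^2$-CDP if, for all neighbours, the laws $P$ of $M(x)$ and $Q$ of $M(x')$ satisfy
\[
\frac{1}{\alpha-1}\log\E_Q\left[(\mathrm{d}P/\mathrm{d}Q)^\alpha\right]\le\tfrac12\eps^2\alpha\qquad\text{for all }\alpha>1.
\]
\end{defn}

Bun and Steinke \cite[Theorems 6 and 7]{BS19} prove that there are $\frac12\eps^2$-CDP estimators with the following mean squared errors. For symmetric $\sigma$-subgaussian distributions, with $\sigma$ given and $n\ge O(\log((b-a)/\sigma)/\eps)$, the error is at most
\begin{equation}\label{eq:bs1}
\frac{\sigma^2}{n}+\frac{\sigma^2}{n^2}\cdot O\left(\frac{\log((b-a)/\sigma)}{\eps}+\frac{\log n}{\eps^2}\right).
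\end{equation}
For distributions of unknown variance $\sigma^2\ge\underline\sigma^2$, with $n\ge O(\log(n(b-a)/\underline\sigma)/\eps)$, it is at most
\begin{equation}\label{eq:bs2}
\frac{\sigma^2}{n}\cdot O\left(\frac{\log(n(b-a)/\underline\sigma)}{\eps}+\frac1{\eps^2}\right).
\end{equation}
As usual, the logarithms involving $b-a$ are understood to be bounded below by a positive constant. We make this explicit by writing $\log(2+\cdot)$. All logarithms are natural and all implied constants are absolute.

\subsection{Our Contributions: Private Mean Estimation}

We prove the following two theorems. They use the same mechanism, applied to the samples in the first case and to block averages in the second.

\begin{thm}[Subgaussian Distributions. Section \ref{sec:subg}]\label{thm:subg}
Let $\eps,\sigma>0$, $a<b$, and $n\ge\frac{160}{\eps}\log\left(2+\frac{b-a}{\sigma}\right)$. There is an algorithm $M:\R^n\to\R$, both $\eps$-DP and $\frac12\eps^2$-CDP, such that every $\sigma$-subgaussian distribution $\D$ with mean $\mu\in[a,b]$ satisfies
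\[
\E_{X\leftarrow\D^n}\left[(M(X)-\mu)^2\right]\le\frac{\mathsf{Var}(\D)}{n}+\frac{\sigma^2}{n^2}\cdot O\left(\frac1\eps+\frac{\log n}{\eps^2}\right).
\]
\end{thm}

Since $\mathsf{Var}(\D)\le\sigma^2$, this gives \eqref{eq:bs1} for every $\eps>0$, with the same leading constant and the same order of sample size. It also removes the symmetry assumption and the dependence of the error on $b-a$.

\begin{thm}[General Distributions. Section \ref{sec:gen}]\label{thm:gen}
Let $\eps,\underline\sigma>0$, $a<b$, and $n\ge\frac{160}{\eps}\Lambda$, where $\Lambda=\log\left(2+\frac{n(b-a)}{\underline\sigma}\right)$. There is an algorithm $M:\R^n\to\R$, both $\eps$-DP and $\frac12\eps^2$-CDP, such that every distribution $\D$ with mean $\mu\in[a,b]$ and variance $\sigma^2\ge\underline\sigma^2$ satisfies
\[
\E_{X\leftarrow\D^n}\left[(M(X)-\mu)^2\right]\le\frac{\sigma^2}{n}\cdot O\left(\left\lceil\frac{\Lambda}{\eps}\right\rceil\right).
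\]
\end{thm}

This gives \eqref{eq:bs2} without its $1/\eps^2$ term. The ceiling matters only when $\eps>\Lambda$, and a correction of this kind must be read into \eqref{eq:bs2} too. Taken literally, \eqref{eq:bs2} tends to $0$ as $\eps\to\infty$ with $n$ fixed, which is impossible for Gaussian data even without privacy.

The original proof shows that a noise distribution tolerates both shifts and dilations, computes the smooth sensitivity of the trimmed mean, bounds its second moment, and bounds the statistical error caused by trimming. We replace all four parts by Proposition \ref{prop:main}, which concerns one fixed dataset. Everything we use beyond textbook probability is proved below.

Our estimator is different from that of \cite{BS19}. We do not reprove their separate results on noise distributions and the trimmed mean, or their supplementary corollary for an unknown subgaussian parameter.

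\subsection{Other Related Work}

The ingredients of our estimator are known. The truncated residual is Huber's score function \cite{Hub64}. Running the exponential mechanism \cite{MT07} on the norm of a gradient is the $K$-norm gradient mechanism of Reimherr and Awan \cite{RA19}, and our estimator is its instance for the Huber loss. They observe that, for the squared loss on bounded data, it amounts to adding Laplace-type noise to the mean. Step 3 below is a local form of that observation. Their utility theorem is asymptotic and assumes strong convexity, which the Huber loss lacks. Our contribution is the finite-sample analysis and the resulting proof of \eqref{eq:bs1} and \eqref{eq:bs2}.

The simplest earlier approach to subgaussian means that we know is the two-stage one of Smith \cite{Smi11} and Karwa and Vadhan \cite{KV18}; see \cite{KMR23,CPA26} for later versions. Levy et al.\ \cite[Theorem 1]{LSA21} give a particularly clean form. If data in $[-B,B]$ is concentrated within radius $\tau$ except with probability $\gamma$, their output is within total variation distance $\gamma+(B/\tau)e^{-\eps n/8}$ of the sample mean plus Laplace noise. Converting this directly to mean squared error costs order $\gamma B^2$. That forces $\tau^2$ to grow with $\log(B/\sigma)$, so the logarithm of the range is divided by $\eps^2$ rather than $\eps$. To reach \eqref{eq:bs1} this way, one needs two mechanisms, their composition, and a further analysis of the first stage on samples with outliers. Our proof has no first stage, grid, or split of the privacy budget or sample.

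For general distributions, Feldman and Steinke \cite{FS17} take a private approximate median of block averages and control its error by Chebyshev's inequality. Step 2 below and the blocking in Section \ref{sec:gen} follow their argument, and the rate in Theorem \ref{thm:gen} is essentially theirs. Here it needs no second mechanism, since for small $\tau$ ours is an approximate median.

Zhao et al.\ \cite{ZLS24} privatize Huber's estimator under approximate differential privacy, using smooth sensitivity and a case analysis on the number of outliers. Finally, on typical data our density is a Laplace peak above a low floor. Tzamos, Vlatakis-Gkaragkounis, and Zadik \cite{TVZ20} use this shape for the median, and reach atypical data through a general extension theorem. We use one explicit formula for all data.

\section{Preliminaries}

For a closed interval $J$, let $[u]_J$ denote the point of $J$ nearest to $u$. We will use the inequality $e^{-u}\le u^{-2}$, valid for all $u>0$.

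\subsection{Differential Privacy}

We need only the exponential mechanism and the standard passage from pure to concentrated privacy. The latter follows from the usual proof of Hoeffding's lemma.

\begin{lem}[\cite{MT07,BS16}]\label{lem:exp}
Let $I$ be a compact interval of positive length. Let $q_x:I\to\R$ be continuous functions with $|q_x-q_{x'}|\le\eps/2$ for all neighbours $x,x'$. Then sampling from the density $p_x\propto e^{-q_x}$ on $I$ is $\eps$-DP and $\frac12\eps^2$-CDP.
\end{lem}
\begin{proof}
Passing to a neighbour changes both $e^{-q_x}$ and its integral by a factor of at most $e^{\eps/2}$. Hence $\ell=\log(p_x/p_{x'})$ takes values in $[-\eps,\eps]$, which gives $\eps$-DP.

Let $\kappa(\alpha)=\log\int_I e^{\alpha\ell}p_{x'}$. Then $\kappa''(\alpha)$ is the variance of $\ell$ under the density proportional to $e^{\alpha\ell}p_{x'}$, so it is at most $\eps^2$. Thus $\kappa(\alpha)-\frac12\eps^2\alpha(\alpha-1)$ is concave. It vanishes at $0$ and $1$, so it is nonpositive for $\alpha>1$. This is $\frac12\eps^2$-CDP.
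\end{proof}

\subsection{Subgaussian Distributions}

Let $X\leftarrow\D$ have mean $\mu$ and put $Y=X-\mu$. We call $\D$ \emph{$\sigma$-subgaussian} if $\E[e^{tY}]\le e^{t^2\sigma^2/2}$ for all $t\in\R$. In that case $\E[Y^2]\le\sigma^2$ and $\PP[|Y|>u]\le2e^{-u^2/2\sigma^2}$ for $u>0$. For $r\ge\sqrt2\sigma$, it follows that
\begin{equation}\label{eq:tail}
\begin{split}
\E\left[Y^2\,\ind[|Y|>r]\right]&=r^2\,\PP[|Y|>r]+\int_r^\infty2u\,\PP[|Y|>u]\,\mathrm{d}u\\
&\le(2r^2+4\sigma^2)e^{-r^2/2\sigma^2}\le4r^2e^{-r^2/2\sigma^2}.
\end{split}
\end{equation}

\section{Truncated Residuals}

\begin{defn}[The Mechanism]
Fix $\eps,\tau>0$ and $a<b$, and let $I=[a-\tau,b+\tau]$. For $x\in\R^k$, put
\[
F_x(\theta)=\frac1k\sum_{i=1}^k\big[\theta-[x_i]_I\big]_{[-\tau,\tau]}.
\]
The output $H_\tau(x)$ is a point $\theta\in I$ drawn with density proportional to
\[
w_x(\theta)=\exp\left(-\frac{\eps k}{4\tau}\,|F_x(\theta)|\right).
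\]
\end{defn}

The density is piecewise exponential with $O(k)$ pieces, so it is easy to sample after sorting the data.

\subsection{Privacy of the Mechanism}

Changing one entry of $x$ changes $F_x(\theta)$ by at most $2\tau/k$, and hence the exponent by at most $\eps/2$. By Lemma \ref{lem:exp}, $H_\tau$ is $\eps$-DP and $\frac12\eps^2$-CDP.

\subsection{Error of the Mechanism}

We give a crude bound for all datasets and a sharp bound for concentrated ones.

\begin{prop}\label{prop:main}
Suppose $\eps k\ge160\log K$, where $K=2+(b-a)/\tau$. Fix $x\in\R^k$ and $\mu\in[a,b]$, and let
\[
\overline x=\frac1k\sum_{i=1}^kx_i,\qquad v=\sqrt{\frac1k\sum_{i=1}^k(x_i-\mu)^2}.
\]
Then
\begin{equation}\label{eq:crude}
\E\left[(H_\tau(x)-\mu)^2\right]\le(\tau+2v)^2+\tau^2e^{-\eps k/32}.
\end{equation}
If moreover $|x_i-\mu|\le\tau/4$ for all $i$, then
\begin{equation}\label{eq:sharp}
\E\left[(H_\tau(x)-\mu)^2\right]\le(\overline x-\mu)^2+\frac{32\tau^2}{\eps^2k^2}+\tau^2e^{-\eps k/32}.
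\end{equation}
\end{prop}
\begin{proof}
The interval $I$ has length $K\tau$, and $F_x$ is nondecreasing and $1$-Lipschitz. Define the \emph{core}
\[
C=\{\theta\in I:|F_x(\theta)|<\tau/2\}.
\]

\emph{Step 1: Outputs outside the core are negligible.}
The function $F_x$ is nonpositive at the left end of $I$ and nonnegative at the right end, so it has a zero in $I$. Next to this zero is a subinterval of $I$ of length $\tau/4$ on which $|F_x|\le\tau/4$. Therefore $\int_Iw_x\ge\frac\tau4e^{-\eps k/16}$. On $I\setminus C$ we have $w_x\le e^{-\eps k/8}$, so $\PP[H_\tau(x)\notin C]\le4Ke^{-\eps k/16}$. The error never exceeds $K\tau$, and $4K^3\le K^5\le e^{\eps k/32}$. Hence
\[
\E\left[(H_\tau(x)-\mu)^2\,\ind[H_\tau(x)\notin C]\right]\le4K^3\tau^2e^{-\eps k/16}\le\tau^2e^{-\eps k/32}.
\]
It remains to bound the mean squared error conditioned on $H_\tau(x)\in C$.

\emph{Step 2: The core lies within $\tau+2v$ of $\mu$.}
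By Chebyshev's inequality, at least $3k/4$ indices satisfy $|x_i-\mu|\le2v$. Since $\mu\in I$, they also satisfy $|[x_i]_I-\mu|\le2v$. If $\theta>\mu+\tau+2v$, each of their truncated residuals equals $\tau$, so $F_x(\theta)\ge\frac34\tau-\frac14\tau=\tau/2$ and $\theta\notin C$. The case $\theta<\mu-\tau-2v$ is symmetric. This proves \eqref{eq:crude}.

\emph{Step 3: For concentrated data, the density on the core is Laplace.}
Suppose every $x_i$ is within $\tau/4$ of $\mu$, so that $x_i\in I$. If $|\theta-\overline x|\le\tau/2$, then $|\theta-\mu|\le3\tau/4$. Thus $\theta\in I$ and $|\theta-x_i|\le\tau$ for all $i$. Nothing is truncated, and
\[
F_x(\theta)=\theta-\overline x.
\]
By monotonicity, $C$ is exactly $(\overline x-\tau/2,\overline x+\tau/2)$. So, conditioned on lying in $C$, the output is $\overline x+Z$, where $Z$ is a Laplace variable of scale $4\tau/(\eps k)$ conditioned on $|Z|<\tau/2$. This conditioning keeps the mean at zero and can only lower the second moment. Hence
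\[
\E\left[(\overline x+Z-\mu)^2\right]\le(\overline x-\mu)^2+2\left(\frac{4\tau}{\eps k}\right)^2,
\]
which proves \eqref{eq:sharp}.
\end{proof}

\section{Average-Case Mean Estimation via Truncated Residuals}

Both theorems now follow by choosing $\tau$ and averaging Proposition \ref{prop:main} over the data.

\subsection{Subgaussian Distributions}\label{sec:subg}

Here we take $\tau$ large enough that the sharp bound almost always applies.

\begin{proof}[Proof of Theorem \ref{thm:subg}]
Let $r=\sigma\sqrt{6\log n+2\eps}$ and $\tau=4r$, and let $M=H_\tau$ with $k=n$. The hypothesis on $n$ forces $n\ge2$ or $\eps\ge1$, so $r\ge\sqrt2\sigma$. In particular $\tau\ge\sigma$, and Proposition \ref{prop:main} applies.

Let $W=\max_i|X_i-\mu|$. If $W\le r$, use \eqref{eq:sharp}. If $W>r$, use \eqref{eq:crude} and note that $\tau+2v\le6W$. Since $e^{-\eps n/32}\le(32/(\eps n))^2$, in both cases
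\[
\E\left[(M(X)-\mu)^2\mid X\right]\le(\overline X-\mu)^2+36\,W^2\,\ind[W>r]+O\left(\frac{r^2}{\eps^2n^2}\right).
\]
The first term has expectation $\mathsf{Var}(\D)/n$. For the second, bound the maximum by a sum and apply \eqref{eq:tail}:
\[
\E\left[W^2\,\ind[W>r]\right]\le n\cdot4r^2e^{-r^2/2\sigma^2}=\frac{4r^2e^{-\eps}}{n^2}\le\frac{4r^2}{\eps^2n^2}.
\]
The total is $\mathsf{Var}(\D)/n+O(r^2/(\eps^2n^2))$. Substituting the value of $r$ gives the theorem.
\end{proof}

\subsection{General Distributions}\label{sec:gen}

Here we take $\tau$ to be tiny and apply the crude bound to block averages.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\tau=\underline\sigma/n$ and $k=\lceil160\Lambda/\eps\rceil\le n$. Form $k$ fixed disjoint blocks of $m=\lfloor n/k\rfloor\ge n/(2k)$ samples each, and let $M$ apply $H_\tau$ to the $k$ block averages. Changing one sample changes at most one average, so $M$ inherits both privacy guarantees.

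We have $\log K=\Lambda$, so Proposition \ref{prop:main} applies. Each block average has mean $\mu$ and variance $\sigma^2/m$, so $\E[v^2]=\sigma^2/m$. By \eqref{eq:crude} and $(\tau+2v)^2\le2\tau^2+8v^2$,
\[
\E\left[(M(X)-\mu)^2\right]\le3\tau^2+\frac{8\sigma^2}{m}\le\frac{19k\sigma^2}{n}=\frac{\sigma^2}{n}\cdot O\left(\left\lceil\frac{\Lambda}{\eps}\right\rceil\right).\qedhere
\]
\end{proof}

\end{document}
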